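# On the Convergence of the Uniformly Randomized Policy in Mean Field Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play for Mean Field Games (MFG) produces a list of best responses. The simplest way to merge them is to draw one uniformly at random in every state. This policy does not generate the averaged population flow, so existing convergence results do not apply to it. We determine when it nevertheless converges to an equilibrium, in finite games with vanishing learning errors. The answer depends on a single coefficient $\kappa$ of the dynamics, which measures how much earlier actions can increase the probability of facing a later decision. If beliefs are averaged flows, convergence holds in every monotone potential game if and only if $\kappa=0$. If the population actually plays the randomized policy, it holds if and only if $\kappa\le1$. Without a potential, this threshold drops to $0$ when decisions have at least three actions. For logarithmic congestion and exact best responses, we give games in which every run diverges, and we compute the wrong limit that the first scheme reaches on trees.

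## 1 Introduction

When many agents learn by repeated experience, the end product should be a rule that each of them can execute. In Mean Field Games (Lasry and Lions 2007; Huang, Malhamé and Caines 2006), Fictitious Play (FP) reduces learning to a sequence of single-agent problems. Their solutions must then be combined into one policy.

Elie et al. (2020) study FP with approximate best responses $\hat\pi^1,\dots,\hat\pi^n$. Their algorithm returns the *uniformly randomized policy* $\bar\pi^n$, which in each state plays the action of a uniformly drawn response. Their analysis identifies the flow of $\bar\pi^n$ with the average of the $n$ flows. This is correct if the draw is made once per episode. If it is repeated at every step, as in their definition, the two flows differ. Later work avoids the issue by weighting each response by its probability of reaching the state (Perrin et al. 2020), as in Kuhn's theorem (1953).

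We ask whether the weights matter in the limit: **does the uniformly randomized policy converge to an equilibrium?** The question has two versions. In the *flow-based* scheme, agents respond to the average of past flows. In the *policy-based* scheme, they respond to the flow that $\bar\pi^n$ really generates.

Our main contribution is an exact answer for each fixed transition structure, in terms of a coefficient $\kappa\in[0,\infty]$ that does not involve the rewards.

| Convergence in | all monotone potential games | all monotone games |
|---|---|---|
| flow-based scheme | iff $\kappa=0$ | iff $\kappa=0$ |
| policy-based scheme | iff $\kappa\le1$ | iff $\kappa=0$ (three or more actions) |

Sufficiency of $\kappa=0$ follows from known results. To our knowledge, the other statements are new. For $\kappa<1$ we also bound the propagation of learning errors.

We then turn to the logarithmic congestion cost used in the experiment of Elie et al. For every $\kappa>1$, there is such a game in which no exact policy-based run converges. On trees, the policy-based scheme converges, while the flow-based scheme generically returns an explicit non-equilibrium policy.

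## 2 Background

**State dynamics & population flow.** An *environment* consists of:

- a finite state space $\mathcal X=\mathcal X_0\sqcup\dots\sqcup\mathcal X_{T-1}$, layered by date;
- finite action sets $\mathcal A(x)$;
- an initial law $\mu_0$ on $\mathcal X_0$, and a transition kernel $P(\cdot|x,a)$ from each layer to the next.

Every state is assumed reachable. A *decision state* is one with at least two actions.

A policy $\pi$ assigns a law $\pi(\cdot|x)$ to each state, and $\mathcal D$ is the set of deterministic policies. We write $\mu^\pi(x)$ for the probability of visiting $x$, and $\nu^\pi(x,a)=\mu^\pi(x)\pi(a|x)$ for the flow. The flows form a polytope $K$.

**Agent's reward scheme.** For a reward vector $r=(r(x,a))$, let $V_r^*,Q_r^*$ be the optimal value functions and set $A_r(x,a)=V_r^*(x)-Q_r^*(x,a)\ge0$. The map $r\mapsto A_r$ is Lipschitz. Summing the Bellman equation along a flow gives the classical identity

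$$\langle r,\nu\rangle=\langle\mu_0,V_r^*\rangle-\langle A_r,\nu\rangle,\qquad \nu\in K.\tag{1}$$

A policy $\beta\in\mathcal D$ is *greedy* for $r$ if $A_r(x,\beta(x))=0$ for all $x$. The rewards for which this holds form the convex cone

$$C_\beta=\{r:\ V_r^\beta(x)\ge Q_r^\beta(x,a)\ \text{ for all } x \text{ and } a\neq\beta(x)\}.$$

In its interior the inequalities are strict, and $\beta$ is the only greedy policy. A vector that vanishes on the pairs used by $\beta$ and is negative elsewhere lies in this interior.

**MF Nash equilibrium.** A *game* is a $C^1$ map $R$ assigning a reward vector to each flow. Any discount factor is included in $R$. The game is *monotone* if $\langle R(\nu)-R(\nu'),\nu-\nu'\rangle\le0$, and *strongly monotone* if the bound is $-c|\nu-\nu'|^2$ with $c>0$. It is *potential* if $R=\nabla\Phi$, in which case monotonicity means that $\Phi$ is concave.

**Definition 1.** The exploitability of $\pi$ is $e(\pi)=\max_{\nu\in K}\langle R(\nu^\pi),\nu-\nu^\pi\rangle$. A policy is an equilibrium if $e(\pi)=0$.

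A strongly monotone game has a unique equilibrium flow $\nu^*$. In such a game, $e(\pi_n)\to0$ implies $\pi_n(a|x)\to\nu^*(x,a)/\mu^*(x)$ wherever $\mu^*(x)>0$.

## 3 Fictitious Play Algorithms with a Randomized Policy

> **Algorithm 1.** Start from a policy $\hat\pi^1$. For $n=1,2,\dots$:
>
> 1. Set $\bar\pi^n(\cdot|x)=\frac1n\sum_{k\le n}\hat\pi^k(\cdot|x)$ in every state.
> 2. Form the belief $\bar\nu^n=\frac1n\sum_{k\le n}\nu^{\hat\pi^k}$ (*flow-based*) or $\bar\nu^n=\nu^{\bar\pi^n}$ (*policy-based*).
> 3. Compute a response $\hat\pi^{n+1}\in\mathcal D$ to the reward $R(\bar\nu^n)$.

The learning error of a run is
$$\ell_n=\max_x A_{R(\bar\nu^n)}\big(x,\hat\pi^{n+1}(x)\big).$$
The run is *exact* if $\ell_n\equiv0$. The error is measured in all states, so none of our counterexamples comes from poor behavior of a response in states that it does not visit.

**Definition 2.** A scheme *learns* a game if $e(\bar\pi^n)\to0$ for every run with $\ell_n\to0$.

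**The steering coefficient.** Let $\dot\mu^{\pi,\beta}$ and $\dot\nu^{\pi,\beta}$ be the derivatives at $s=0$ of the masses and the flow of $\pi+s(\beta-\pi)$. Let $\pi[t,\beta]$ follow $\beta$ at date $t$ and $\pi$ at all other dates. Since $\mu^\pi$ is affine in the policy used at any one date,

$$\dot\mu^{\pi,\beta}=\sum_t\big(\mu^{\pi[t,\beta]}-\mu^\pi\big).\tag{2}$$

The product rule gives

$$\dot\nu^{\pi,\beta}(x,a)=\pi(a|x)\big(\dot\mu^{\pi,\beta}(x)-\mu^\pi(x)\big)+\mu^\pi(x)\beta(a|x).\tag{3}$$

**Definition 3.** The *steering coefficient* $\kappa$ is the smallest nonnegative constant such that
$$\dot\mu^{\pi,\beta}(x)\le\kappa\,\mu^\pi(x)$$
for all policies $\pi,\beta$ and all decision states $x$. It is infinite if there is no such constant.

Any function $F$ that is affine in each $\pi(\cdot|y)$ satisfies

$$F(\pi)=\sum_{\alpha\in\mathcal D}w(\pi,\alpha)F(\alpha),\qquad w(\pi,\alpha)=\prod_y\pi(\alpha(y)|y).\tag{4}$$

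By (2), it therefore suffices to test Definition 3 on deterministic policies. If decisions occur only at dates $0$ and $1$, then $\kappa\le1$ says that no change of policy can more than double the mass of a decision state.

**Lemma 4.**

1. $\kappa=0$ if and only if the mass of every decision state is independent of the policy. In this case $\pi\mapsto\nu^\pi$ is affine and the two schemes coincide.
2. If $\kappa<\infty$, there is $\underline\mu>0$ such that $\mu^\pi(x)\ge\underline\mu$ for all policies and all decision states.
3. If $P(z|x,a)\le\Lambda P(z|x',a')$ for all $z$ and all pairs of the same date, then $\kappa\le(\Lambda^2-1)/2$.

The proof is in Appendix A. By (1) and part 2, when $\kappa<\infty$ the loss of expected return of a response lies between $\underline\mu\ell_n$ and $T\ell_n$. Our error is then equivalent to that of Elie et al.

## 4 Error propagation & sharp convergence thresholds

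**Theorem 5.** Fix an environment.

- **(a)** If $\kappa=0$, both schemes learn every monotone game. If $\kappa>0$, the flow-based scheme fails to learn some monotone potential game, even with exact responses.
- **(b)** The policy-based scheme learns every monotone potential game if and only if $\kappa\le1$.
- **(c)** Suppose that every decision state has at least three actions. Then the policy-based scheme learns every monotone game if and only if $\kappa=0$.

All counterexamples can be taken affine and strongly monotone.

We explain the two sides of (b) here. The complete proof is in Appendices A to C.

### 4.1 Error propagation below the threshold

**Lemma 6.** Let $r=R(\nu^\pi)$ and $g(x)=\sum_a\pi(a|x)A_r(x,a)$. Then $e(\pi)=\sum_x\mu^\pi(x)g(x)$, and for $\beta\in\mathcal D$,

$$\langle r,\dot\nu^{\pi,\beta}\rangle=\sum_x\big(\mu^\pi(x)-\dot\mu^{\pi,\beta}(x)\big)g(x)-\sum_x\mu^\pi(x)A_r(x,\beta(x)).\tag{5}$$

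*Proof.* The first claim is (1). Differentiating (1) with $r$ fixed gives $\langle r,\dot\nu^{\pi,\beta}\rangle=-\langle A_r,\dot\nu^{\pi,\beta}\rangle$. Now insert (3). ∎

The function $g$ vanishes outside decision states. Moving towards a greedy policy corrects the mistakes made at $x$ at rate $1$. It also sends more agents to $x$, at relative rate up to $\kappa$, and these agents make the old mistakes. The threshold is where the two effects balance.

**Theorem 7.** Consider the policy-based scheme in a monotone potential game, and let $\Delta_n=\max_K\Phi-\Phi(\bar\nu^n)$. Then $e(\bar\pi^n)\le C\sqrt{\Delta_n}$. If $\kappa<1$,

$$\Delta_n\le\frac{C}{n^{1-\kappa}}\sum_{k=1}^n\frac{\ell_k+1/k}{k^{\kappa}}.\tag{6}$$

If $\kappa\le1$ and $\ell_n\to0$, then $\Delta_n\to0$. The constant $C$ depends only on the environment and the game.

*Sketch of Proof.* By (5), step $n$ raises the potential by at least $((1-\kappa)e(\bar\pi^n)-T\ell_n)/(n+1)$, up to second order. At $\kappa=1$ this bound is void. However, (4) still gives a gain whenever the response has already been played often. See Appendix B.

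### 4.2 Self-reinforcing responses above the threshold

**Lemma 8.** Let $\pi^*$ be a policy and $\beta\in\mathcal D\setminus\{\pi^*\}$. Suppose that $R$ is $C^1$ near $\nu^{\pi^*}$ and that

$$DR(\nu^{\pi^*})\,\dot\nu^{\pi^*,\beta}\in\operatorname{int}C_\beta.\tag{7}$$

Then there is a closed ball $U$ of policies centered at $\pi^*$, with $\beta\notin U$, such that

$$R(\nu^{\pi'})-R(\nu^\pi)\in\operatorname{int}C_\beta\quad\text{whenever }\pi\in U,\ \pi'\in U\cap(\pi,\beta].\tag{8}$$

If moreover

$$\sum_x\big(1-\pi^*(\beta(x)|x)\big)<1,\tag{9}$$

then no exact policy-based run converges to $\pi^*$.

*Proof.* By continuity, (7) holds at every policy in a small ball $U$. Integrating along the segment gives (8).

Suppose that an exact run converges to $\pi^*$. The sum in (9) is affine in the policy, and it is at least $1$ for every deterministic policy other than $\beta$. Hence $\beta$ is played infinitely often. Choose $n$ with $\hat\pi^{n+1}=\beta$ and $\bar\pi^k\in U$ for all $k\ge n$. Then $R(\bar\nu^n)\in C_\beta$, so (8) gives $R(\bar\nu^{n+1})\in\operatorname{int}C_\beta$, and $\hat\pi^{n+2}=\beta$. By induction $\bar\pi^k\to\beta$, a contradiction. ∎

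When $\kappa>1$, a move towards a greedy policy can lower the return. This is what allows a strongly concave quadratic potential to satisfy (7).

### 4.3 Discussion on the scope of the thresholds

By Lemma 4, transition likelihood ratios bounded by $\sqrt3$ give $\kappa\le1$. The policy-based scheme then learns every monotone potential game, whatever the horizon, the number of states or the strength of the interaction.

The negative parts of Theorem 5 hold in arbitrary environments. For this they use rewards that depend on the whole state-action flow, and in (b) and (c) they use suitably chosen vanishing errors. The next section shows that the constant $1$ remains sharp with exact responses and ordinary congestion.

## 5 Illustration on congestion games

In this section, terminal states have a single action. A *logarithmic game* pays
$$\log p_i-\log\mu(i)$$
at each terminal state $i$ and nothing before, where $p$ is a positive probability vector. Runs in such games start from a fully mixed policy, so all rewards are finite. The proofs are in Appendix D.

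**Divergence.**

**Theorem 9.** For every $\kappa_0\in(1,\infty]$, there is a logarithmic game with six states, two binary decisions and $\kappa=\kappa_0$, in which every exact policy-based run satisfies $\limsup e(\bar\pi^n)>0$.

The same mechanism defeats self-play in a two-player zero-sum game (Remark 13).

**Trees.** A *tree* has one initial state and deterministic transitions, and every other state is reached by exactly one state-action pair. We identify actions with children. Here $\kappa=\infty$ as soon as one decision follows another. Local congestion is nevertheless enough for the policy-based scheme.

**Theorem 10.** On a tree, let $R(\nu)(x,a)=\tilde r(x,a)-c_x(\mu(x))$. Assume that each $c_x$ is $C^1$ and nondecreasing, with $c_x'>0$ at the leaves. Then the policy-based scheme learns the game. In a logarithmic game on a tree, every exact policy-based run converges to the equilibrium.

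The flow-based scheme behaves differently. Let $L(x)$ be the set of leaves below $x$, and set $p_x=\sum_{i\in L(x)}p_i$. The equilibrium of the logarithmic game is $\pi^*(y|x)=p_y/p_x$. For $i\in L(x)$, define
$$q_x(i)=p_i\int_0^{1/\max_{l\in L(x)}p_l}\ \prod_{l\in L(x)\setminus\{i\}}(1-p_ls)\,ds.$$

**Theorem 11.** Consider a logarithmic game on a tree. Assume that the $p_i$ are linearly independent over $\mathbb Q$, which holds for almost every $p$. In every exact flow-based run, the belief converges to the equilibrium flow at rate $O(1/n)$, whereas

$$\bar\pi^n(y|x)\ \longrightarrow\ p_y+(1-p_x)\sum_{i\in L(y)}q_x(i).\tag{10}$$

If some path contains two decision states, this limit is not an equilibrium.

For example, let the root lead either to leaf $0$ or to a choice between leaves $1$ and $2$, with $p_1<p_2$. At that choice, the returned policy selects leaf $1$ with limiting probability
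$$p_1+\frac{p_0p_1}{2p_2}\qquad\text{instead of}\qquad\frac{p_1}{p_1+p_2}.$$
Near $p=(0.6,\,0.1,\,0.3)$, this is $1/5$ instead of $1/4$.

## 6 Related work

Convergence results for FP in MFG concern averaged flows, or the weighted policies that generate them (Cardaliaguet and Hadikhanloo 2017; Hadikhanloo and Silva 2019; Perrin et al. 2020). See Guo and Laurière (2026) for an overview. The same is true of recent work on the underlying Frank–Wolfe iteration. Hough (2026) proves convergence for $C^1$ monotone operators. Harks (2026) obtains the rate $1/n$ for affine strongly monotone operators on polytopes with an interior solution. These results transfer to $\bar\pi^n$ when $\kappa=0$, and Theorem 5(a) shows that in general they do not otherwise.

State-by-state averaging goes back to Hendon, Jacobsen and Sloth (1996), who studied its limits in extensive-form games. Heinrich, Lanctot and Silver (2015) noted the lack of a convergence guarantee and introduced the weighted update. Policy averaging also appears in MFG experiments (Cui and Koeppl 2021). Pérolat, Piot and Pietquin (2018) prove convergence of a statewise scheme in classes of multistage games. There, unlike in an MFG, the continuation game at a state does not depend on how often it is reached.

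Conservative policy iteration (Kakade and Langford 2002) and smoothed policy iteration for potential MFG (Tang and Song 2024) move towards a one-step improvement of the current policy. Such a move is always an ascent direction, whereas a move towards a best response need not be.

Our proofs borrow several ideas. Identity (1) is the performance difference lemma of Kakade and Langford, and $\kappa$ is a relative of their distribution mismatch coefficient. The cycle in Theorem 5(c) is a Shapley polygon (Gaunersdorfer and Hofbauer 1995). In Theorem 11, FP becomes a divisor method of apportionment, for which equidistribution arguments are standard (Janson 2014).

## 7 Conclusion and future research

When beliefs are averaged flows, the uniformly randomized policy is guaranteed to be right only if no decision affects the mass of a later one. When the population plays that policy, the guarantee for monotone potential games extends exactly to $\kappa\le1$.

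We have not determined whether the counterexamples in Theorem 5(b) and (c) can be made exact in every environment. Part (c) with binary actions, the optimality of the rate (6), and continuous state spaces also remain open.

## Appendix

We use the following consequence of Benaïm, Hofbauer and Sorin (2005, Theorem 3.6 and Proposition 3.27).

**Lemma 12.** Let $Z\subset\mathbb R^d$ be compact and convex. Let $G:Z\rightrightarrows Z$ have a closed graph and nonempty convex values. Let $W$ be continuous on $Z$ and constant on a closed set $E$. Suppose that every solution of $z'\in G(z)-z$ satisfies $W(z(s))\le W(z(0))$ for $s>0$, strictly if $z(0)\notin E$.

Let $z_n$ be the average of $b_1,\dots,b_n\in Z$. If the distance from $(z_n,b_{n+1})$ to the graph of $G$ tends to $0$, then $\operatorname{dist}(z_n,E)\to0$.

In both applications below, the condition on the graph follows from $\ell_n\to0$ by compactness.

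### A. The steering coefficient and the case $\kappa=0$

*Proof of Lemma 4.* Along $\pi_s=\pi+s(\beta-\pi)$, for $s<1$ and a decision state $x$,
$$\frac{d}{ds}\mu^{\pi_s}(x)=\frac{\dot\mu^{\pi_s,\beta}(x)}{1-s}\le\frac{\kappa\,\mu^{\pi_s}(x)}{1-s}.$$

(1) If $\kappa=0$, the mass is nonincreasing along every segment in both directions, so it is constant. The converse is clear. The flow is then affine in $\pi$ at decision states, and at the other states by induction on the date.

(2) If $\mu^\pi(x)=0$, Gronwall's lemma gives $\mu^\beta(x)=0$ for every $\beta$. This contradicts reachability. Compactness provides $\underline\mu$.

(3) Two rows of $P$ at the same date are within $\delta=(\Lambda-1)/(\Lambda+1)$ in total variation. Let $x$ have date $t$, and let $t'<t$. Under $\pi[t',\beta]$ and $\pi$, the state-action laws at date $t-1$ are then within $\delta^{t-1-t'}$. The oscillation of $P(x|\cdot)$ is at most $(\Lambda-1)\min P(x|\cdot)\le(\Lambda-1)\mu^\pi(x)$. Summing in (2) gives $\kappa\le(\Lambda-1)/(1-\delta)=(\Lambda^2-1)/2$. ∎

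*Proof of Theorem 5 when $\kappa=0$.* By Lemma 4, $\nu^{\bar\pi^n}$ is the averaged flow. Set
$$G(\nu)=\arg\max_{\nu'\in K}\langle R(\nu),\nu'\rangle,\qquad W(\nu)=\max_{\nu'\in K}\langle R(\nu),\nu'-\nu\rangle.$$
For $C^1$ monotone $R$, solutions of $\nu'\in G(\nu)-\nu$ satisfy $W(\nu(s))\le\exp(-s)W(\nu(0))$ (Hofbauer and Sandholm 2009; Hough 2026, Lemma 2). Apply Lemma 12 with $E=\{W=0\}$. ∎

### B. Error propagation estimates

*Proof of Theorem 7.* Concavity gives $\Delta_n\le e(\bar\pi^n)$. Moving $\bar\nu^n$ towards an optimal flow gives $\Delta_n\ge s\,e(\bar\pi^n)-Cs^2$ for $s\in[0,1]$. Enlarge $C$ so that $s=e(\bar\pi^n)/(2C)$ is admissible. This yields $e(\bar\pi^n)^2\le4C\Delta_n$.

The map $\pi\mapsto\Phi(\nu^\pi)$ is $C^2$. Apply (5) with $\pi=\bar\pi^n$ and $\beta=\hat\pi^{n+1}$ to obtain

$$\Delta_{n+1}\le\Delta_n-\frac1{n+1}\sum_x\big(\mu^\pi(x)-\dot\mu^{\pi,\beta}(x)\big)g(x)+\varepsilon_n,\tag{11}$$

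where $\varepsilon_n=T\ell_n/(n+1)+C/n^2$.

If $\kappa<1$, the sum is at least $(1-\kappa)e(\bar\pi^n)\ge(1-\kappa)\Delta_n$. Iterating gives (6), because
$$\prod_{j=k+1}^{n-1}\Big(1-\frac{1-\kappa}{j+1}\Big)\le\Big(\frac{k+2}{n+1}\Big)^{1-\kappa}.$$

Now assume only $\kappa\le1$ and $\ell_n\to0$. At a decision state, (2) and (4) give
$$\mu^\pi(x)-\dot\mu^{\pi,\beta}(x)=\sum_{\alpha\in\mathcal D}w(\pi,\alpha)\big(\mu^\alpha(x)-\dot\mu^{\alpha,\beta}(x)\big)\ge\underline\mu\,w(\pi,\beta).$$
Indeed, every term is nonnegative, and $\dot\mu^{\beta,\beta}=0$. Write $w_k=w(\bar\pi^k,\hat\pi^{k+1})$. Since $\sum_xg(x)\ge e(\pi)$, inequality (11) implies

$$\Delta_{k+1}\le\Delta_k-\frac{\underline\mu\,w_k}{k+1}\Delta_k+\varepsilon_k.\tag{12}$$

Let $D=|\mathcal D|$. Some $\beta$ occurs at least $n/D$ times among $\hat\pi^{n+1},\dots,\hat\pi^{2n}$. For large $n$, at least $n/(3D)$ of these occurrences are preceded by at least $n/(2D)$ others. At each of them, $\bar\pi^k(\beta(y)|y)\ge1/(4D)$ for all $y$. Therefore
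$$1\ \ge\ \sum_{k=n}^{2n-1}\frac{w_k}{k+1}\ \ge\ c:=\frac{(4D)^{-|\mathcal X|}}{6D}.$$

We have $\sum_{k=n}^{2n}\varepsilon_k\to0$. Dropping the negative term in (12) shows that $\Delta_k\ge\Delta_{2n}-o(1)$, uniformly for $n\le k\le2n$. Summing (12) over $n\le k<2n$ then gives
$$(1+c\underline\mu)\Delta_{2n}\le\Delta_n+o(1).$$
Also $\Delta_{2n+1}\le\Delta_{2n}+o(1)$. Taking upper limits gives $\Delta_n\to0$. ∎

This proves sufficiency in Theorem 5(b).

### C. Counterexamples in a given environment

If $\langle\rho,d\rangle>0$, the matrix

$$H=\frac{\rho\rho^\top}{\langle\rho,d\rangle}+I-\frac{dd^\top}{|d|^2}\tag{13}$$

is symmetric positive definite and satisfies $Hd=\rho$.

*Proof of necessity in Theorem 5(b).* Let $\kappa>1$. There are a decision state $x$, a policy $\beta\in\mathcal D$ and a policy $\pi^*$ with $\dot\mu^{\pi^*,\beta}(x)>\mu^{\pi^*}(x)$. By continuity we may take $\pi^*$ fully mixed. Set $d=\dot\nu^{\pi^*,\beta}$ and choose $a\ne\beta(x)$. By (3), $d(x,a)>0$.

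Let $\rho$ equal $0$ on the pairs used by $\beta$, $1$ at $(x,a)$, and $\epsilon$ elsewhere. Then $-\rho\in\operatorname{int}C_\beta$, and $\langle\rho,d\rangle>0$ for small $\epsilon>0$. With $H$ from (13), define
$$R(\nu)=-H(\nu-\nu^{\pi^*}).$$
This game is potential and strongly monotone. Its only equilibrium is $\pi^*$, and (7) holds. Let $U$ be the ball of Lemma 8.

Suppose that the scheme learns this game. Then any finite history, continued with exact responses, converges to $\pi^*$. Build a run in stages $k=1,2,\dots$:

1. Respond exactly until $\bar\pi^n\in U$ and $|R(\bar\nu^n)|\le1/k$.
2. Play $\beta$ for as long as the average policy remains in $U$.

The second step ends because $U$ is closed and $\beta\notin U$. During it, (8) keeps the reward within $1/k$ of $C_\beta$, so the errors are $O(1/k)$. The run thus has $\ell_n\to0$ and leaves $U$ infinitely often, a contradiction. ∎

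For the two remaining proofs, let $\kappa>0$. By Lemma 4 and (4), the mass of some decision state $x$ is not constant on $\mathcal D$. Changing one action at a time, we find $\alpha\in\mathcal D$ and an earlier state $y$ with two actions, labelled $1$ and $2$, such that substituting them in $\alpha$ gives $x$ masses $m_1>m_2$. In particular, $\omega=\mu^\alpha(y)>0$. Label two actions at $x$ by $1$ and $2$ as well. Let $\beta_j$ play $j$ at both $y$ and $x$, and follow $\alpha$ elsewhere.

*Proof of Theorem 5(a) for $\kappa>0$.* Let $b$ equal $0$ on the pairs used by $\beta_1$ or $\beta_2$, and $-4$ elsewhere. Set
$$\rho=2\cdot\mathbf 1_{(y,1)}+\mathbf 1_{(x,1)},\qquad d=\nu^{\beta_1}-\nu^{\beta_2}.$$
By backward induction, the unique greedy policy for $b+s\rho$ is $\beta_1$ if $0<s\le1$, and $\beta_2$ if $-1\le s<0$. Moreover, $\langle\rho,d\rangle=2\omega+m_1>0$.

Take $H$ from (13) and an irrational $\theta\in(0,1)$. Define
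$$\nu^*=\theta\nu^{\beta_1}+(1-\theta)\nu^{\beta_2},\qquad R(\nu)=b-H(\nu-\nu^*).$$
Then $\nu^*$ is the unique equilibrium flow.

Start an exact flow-based run from $\beta_1$, and let $\theta_n$ be the frequency of $\beta_1$. By induction, only $\beta_1$ and $\beta_2$ are played, and $R(\bar\nu^n)=b+(\theta-\theta_n)\rho$. Thus $\beta_1$ is played exactly when $\theta_n<\theta$, and $\bar\pi^n(1|x)=\theta_n\to\theta$. The equilibrium instead requires
$$\pi^*(1|x)=\frac{\theta m_1}{\theta m_1+(1-\theta)m_2}>\theta.\qquad∎$$

*Proof of necessity in Theorem 5(c).* Label a third action $0$ at both $y$ and $x$, and define $\beta_0$ and $m_0$ accordingly. Indices are taken modulo $3$. Set
$$\pi^\circ=\tfrac13\sum_j\beta_j,\qquad \bar m=\tfrac13\sum_jm_j,\qquad d^j=\dot\nu^{\pi^\circ,\beta_j}.$$
The vectors $d^j$ sum to zero. They span a plane, since $d^j(y,l)=\omega(\mathbf 1_{j=l}-\frac13)$.

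**Step 1: rewards at the corners.** For small $\epsilon_l>0$, let $f_l=\frac3\omega\mathbf 1_{(y,l)}+3\epsilon_l\mathbf 1_{(x,l)}$. By (3), for $l\ne j$,
$$c_{j,l}:=-\langle f_l,d^j\rangle=1+\epsilon_l(2\bar m-m_j)>0.$$
Fix $\epsilon_0$ and let $\epsilon_1,\epsilon_2\to0$. The product $\prod_jc_{j,j-1}/c_{j,j+1}$ tends to $c_{1,0}/c_{2,0}$, which is less than $1$ because $m_1>m_2$. Fix $\epsilon_1,\epsilon_2>0$ for which the product is less than $1$.

The cyclic system
$$\lambda_{j+1}c_{j,j+1}=1+\lambda_{j-1}c_{j,j-1},\qquad j=0,1,2,$$
then has a positive solution. Indeed, going once around the cycle gives an affine map with positive intercept and slope in $(0,1)$.

Let $b$ equal $0$ on the pairs used by some $\beta_j$, and $-1$ elsewhere. Set $r^j=b-\lambda_{j+1}f_{j+1}$. By construction,
$$\langle r^j-r^{j+1},d^j\rangle=1.$$

Define a linear map on the plane by $Md^j=r^j-r^{j+1}$. This is consistent because both sides sum to zero. Its quadratic form equals $1$ at $d^0$, $d^1$ and $d^0+d^1$. It therefore equals $s^2-st+t^2$ at $sd^0+td^1$, and is positive definite. Extend $M$ by a large multiple of the identity on the orthogonal complement. The extension has a positive definite symmetric part.

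**Step 2: a periodic path.** For $\tau>0$, let $j(s)=\lfloor s/\tau\rfloor\bmod3$ and
$$\pi(s)=\int_0^\infty\exp(-u)\,\beta_{j(s-u)}\,du,\qquad\nu(s)=\nu^{\pi(s)}.$$
This path is $3\tau$-periodic and solves $\pi'=\beta_{j(s)}-\pi$. It tends uniformly to $\pi^\circ$ as $\tau\to0$. Hence the vectors $d^j_\tau=(\nu((j+1)\tau)-\nu(j\tau))/\tau$ sum to zero and tend to $d^j$.

Define $M_\tau d_\tau^j=r^j-r^{j+1}$, and let $M_\tau=M$ on the complement used in Step 1. Then $M_\tau\to M$. For small $\tau$, the affine game
$$R(\nu)=r^0-\tau^{-1}M_\tau(\nu-\nu(0))$$
is therefore strongly monotone, and $R(\nu(j\tau))=r^j$.

Between switching times, $\nu''$ is bounded independently of $\tau$. Thus, for $u\in[0,1]$,
$$R\big(\nu((j+u)\tau)\big)=(1-u)r^j+ur^{j+1}+O\big(\tau u(1-u)\big).$$
The leading term vanishes on the pairs used by $\beta_j$. On all other pairs it is at most $-cu(1-u)$, with $c>0$ independent of $\tau$. For small $\tau$ the inequalities defining $C_{\beta_j}$ therefore hold, so $\beta_{j(s)}$ is greedy at every time $s$. Moreover, $e(\pi(0))=\lambda_1\langle f_1,\nu(0)\rangle>0$.

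**Step 3: the run.** Play $\hat\pi^{n+1}=\beta_{j(\log n)}$. We have $n\,\pi(\log n)=\int_0^n\beta_{j(\log t)}\,dt$, and the integrand has $O(\log n)$ jumps on $[1,n]$. Hence
$$|\bar\pi^n-\pi(\log n)|=O(\log n/n).$$
It follows that $\ell_n=O(\log n/n)$, while $\limsup e(\bar\pi^n)\ge e(\pi(0))>0$. ∎

### D. Congestion games

*Proof of Theorem 9.* Let $m=1/(1+\kappa_0)\in[0,\frac12)$. At the initial state $o$, action $1$ leads to $x$. Action $2$ leads to $x$ with probability $m$, and to $x'$ otherwise. The state $x$ has actions $1$ and $2$, and $x'$ has one action. Thus $\kappa=1/m-1=\kappa_0$.

There are three routes to the terminal states $u_1,u_2,u_3$, with the following transition probabilities.

| Route | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|
| 0: state $x'$ | $\xi$ | $1-\xi$ | $0$ |
| 1: action $1$ at $x$ | $0$ | $1-\epsilon$ | $\epsilon$ |
| 2: action $2$ at $x$ | $1$ | $0$ | $0$ |

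Choose $0<\eta<\theta$ such that $m^*=m+(1-m)\theta<\frac12$. Define $\pi^*(1|o)=\theta$ and $\pi^*(2|x)=\eta$, and let $p$ be the terminal law of $\pi^*$. Let $\beta$ play $1$ at both decision states. Condition (9) reads $1-\theta+\eta<1$, so it holds.

At $\pi^*$ the route masses are $v=(1-m^*,\ m^*(1-\eta),\ m^*\eta)$. In the direction of $\beta$,
$$\dot v_0=-(1-m^*),\qquad\dot v_2=\eta(1-2m^*)>0.$$
Fix $\xi\in(0,1)$ small enough that $\dot\mu(u_1)=\xi\dot v_0+\dot v_2>0$.

Now let $\epsilon\to0$. The state $u_3$ contributes $-\epsilon\dot v_1/v_1\to0$ to the derivative of the reward of route $1$. Up to a common constant, the derivatives of the three route rewards therefore tend to
$$-\dot\mu(u_1)\Big(\frac1{p_{u_1}}+\frac1{1-p_{u_1}}\Big)\,(\xi,\,0,\,1).$$
For small $\epsilon>0$, route $1$ has the strictly largest derivative, which is (7). By Lemma 8, no exact run converges to $\pi^*$.

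Finally, deviating to $\pi^*$ shows that
$$e(\pi)\ge\sum_i\big(p_i-\mu^\pi(i)\big)\log\frac{p_i}{\mu^\pi(i)}.$$
So $e(\bar\pi^n)\to0$ would force the terminal law to converge to $p$. The matrix in the table is invertible, so the route masses would converge to $v$. This would give $\bar\pi^n\to\pi^*$, which we have excluded. ∎

**Remark 13.** Take $m=0$, $\theta=1/4$ and $\eta=1/5$, so that the route masses of $\pi^*$ are $v^*=(15,4,1)/20$. Replace the route rewards by the cross product $v\times v^*$. This is a weighted rock-paper-scissors game in which each player selects a move in two steps. Its unique equilibrium is $v^*$.

Here $\dot v=(-15,13,2)/20$ and $\dot v\times v^*=(5,45,-255)/400$. Thus (7) and (9) hold. Symmetric self-play with unweighted averages of exact best responses never converges to equilibrium in this zero-sum game.

*Proof of Theorem 10.* The leaf costs are strictly increasing and the leaf masses determine the flow. The equilibrium flow is therefore unique. Let $W(\pi)$ be the largest return of a path against $\nu^\pi$. It is Lipschitz, and constant on the set $E$ of equilibria. Let $G(\pi)$ be the set of policies that use only greedy actions.

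Consider a solution of $\pi'\in G(\pi)-\pi$. At almost every positive time, $\pi$ and $W(\pi)$ are differentiable and $\beta=\pi+\pi'\in G(\pi)$. A nonnegative function that vanishes at a point of differentiability has derivative zero there. This has two consequences at such a time:

- $W'$ equals the derivative of the return of any optimal path;
- $\beta(a|x)>0$ implies $\pi(a|x)>0$.

Suppose first that $\beta=\pi$ at every state of positive mass. Then $\pi\in E$, all masses have derivative zero, and $W'=0$.

Otherwise, choose an earliest state $x$ of positive mass at which they differ. Follow the path to $x$, along which $\beta=\pi>0$. At $x$, choose an action with $\beta>\pi$. Afterwards, choose actions with $\beta\ge\pi$ and $\beta>0$, which always exist. The resulting path is optimal, because $\beta$ uses all its actions.

At each state of this path, the logarithmic derivative of the mass is the sum of $\beta/\pi-1$ over the preceding actions. It is nonnegative everywhere and positive at the leaf. Hence $W'<0$. Since $E$ is closed, the hypotheses of Lemma 12 hold, and $e(\bar\pi^n)\to0$.

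In a logarithmic game, the leaves are ranked by $\mu(i)/p_i$. Its exact runs are therefore those of the game with leaf costs $c_i(m)=m/p_i$, which has the same equilibrium. ∎

*Proof of Theorem 11.* Let $a_i=\mu^{\hat\pi^1}(i)$, and let $N_n(i)$ be $n$ times the mass of leaf $i$ under the belief $\bar\nu^n$. At any state $x$, the greedy action points towards the leaf in $L(x)$ that minimizes $N_n(i)/p_i$. The leaf reached from the root then has its count increased by one.

Give leaf $i$ a clock that rings at the times $(a_i+k)/p_i$, for $k\ge0$. The iterations process these rings in chronological order. Two clocks coincide at most once, because $p_i/p_j$ is irrational, so ties can be ignored. By time $s$, clock $i$ has rung $sp_i+O(1)$ times. Thus $N_n(i)=np_i+O(1)$, which proves the claim about beliefs.

Fix $x$ and consider the rings of a leaf $j$. They make up an asymptotic fraction $p_j$ of the iterations.

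If $j\in L(x)$, the greedy action at $x$ points towards $j$.

If $j\notin L(x)$, it points towards the leaf in $L(x)$ that will ring next. At time $(a_j+k)/p_j$, the waiting time of leaf $i$ is
$$\frac1{p_i}\Big\{a_i-(a_j+k)\frac{p_i}{p_j}\Big\},$$
where the braces denote the fractional part. The number $1$ and the ratios $p_i/p_j$, for $i\in L(x)$, are rationally independent. By Weyl's theorem, the vector of fractional parts is equidistributed in the unit cube. Leaf $i$ is therefore next with frequency
$$\mathbb P\big(U_i/p_i<U_l/p_l\ \text{ for all } l\in L(x)\setminus\{i\}\big)=q_x(i),$$
where the $U_l$ are independent and uniform on $[0,1]$. Summing over $j$ gives (10).

Now suppose that one decision follows another. Choose a latest decision state $x$ with $p_x<1$. Each child of $x$ has exactly one leaf below it. The ratio
$$\frac{q_x(i)}{p_i}=\int_0^{1/\max_{l\in L(x)}p_l}\frac{\prod_{l\in L(x)}(1-p_ls)}{1-p_is}\,ds$$
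is strictly larger for a leaf with larger $p_i$. The $p_i$ are distinct, so $q_x(i)\ne p_i/p_x$ for some $i$. Since $\pi^*(y|x)=p_y+(1-p_x)p_y/p_x$, the limit (10) differs from the unique equilibrium. ∎
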